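# A Short Proof of the Fixed-Confidence Guarantees of FOCUS

Claude

*Autonomous unpublished manuscript*

## Abstract

FOCUS, due to Xu and Zhang (2026), learns the graph and edge weights of a linear Gaussian causal model from adaptively chosen interventions. Their main result states that it is $(\epsilon,\delta)$-correct and that its expected stopping time is asymptotically at most $\log(1/\delta)/(\kappa_BC_\epsilon(\theta^\star))$. We give a short proof with the same stopping rule and constants. One application of Jensen's inequality replaces the truncation and covering argument, and one chain of inequalities gives the stopping time. The statement needs one correction: the stopping-time constant can fail when the magnitude of a true edge weight lies exactly $\epsilon$ from an end of its allowed range, as we show by a counterexample. We prove that constant for all other parameters, and we prove correctness, termination and the $O(\log(1/\delta))$ rate without exception.

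## 1 Introduction

An experimenter who learns a causal model by intervening must decide both what to perturb and when to stop. For linear Gaussian structural equation models, Xu and Zhang (2026) make these decisions with FOCUS. The algorithm fits a maximum-likelihood estimator (MLE), trains an online learner against the alternative model that is hardest to reject, and stops when a Kullback–Leibler (KL) statistic is large.

Their analysis has two long parts. The concentration bound combines a pointwise deviation inequality, a truncation of the samples, two Lipschitz estimates and a union bound over a net. The stopping-time bound combines minimax duality, a last-exit time, auxiliary best responses and two continuity moduli. This raises the question: **how much of this machinery do the guarantees require?**

We prove them without any of these tools. Apart from textbook facts, the only result we import is the regret bound of AdaHedge, which the original proof also uses.

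**Contributions.** **1) Concentration by averaging.** We bound the exponential of the accumulated KL divergence, on every sample path, by an integral of likelihood ratios. Taking expectations gives a moment bound that implies the original tail bound. **2) A direct stopping-time bound.** We compare the values of best responses and never the responses themselves, so ties may be broken arbitrarily. **3) A necessary correction.** The original stopping-time bound is false for some parameters in an explicit Lebesgue-null set. We prove it outside this set, prove it up to a constant factor inside, and give a small change to the algorithm that restores it everywhere. Appendices A–C contain the whole proof of the guarantees. Appendix D contains only the counterexample.

## 2 Related Work

**Concentration of likelihood estimators.** Square roots of likelihood ratios are a classical route to Hellinger bounds for the MLE (Wong and Shen, 1995). Grünwald and Mehta (2019) bound the risk of an estimator through a maximized likelihood over tilted densities, of which our geometric means are a special case. Kakade and Ng (2004) compare a mixture with a single model by averaging the log-likelihood around that model. Our concentration proof combines these two ideas. The uniform Gaussian bounds and the comparison between Bhattacharyya distance and KL divergence are taken from Xu and Zhang (2026) and proved again here.

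**Game-based pure exploration.** Playing a no-regret learner against best responses goes back to Freund and Schapire (1999). Degenne et al. (2019) apply it to pure exploration, and Elahi et al. (2024) to causal discovery. Our tracking argument and our use of summable bad events follow Garivier and Kaufmann (2016) and Degenne et al. (2019). Continuity of the game is a known concern when there are several correct answers (Degenne and Koolen, 2019) or infinitely many (Poiani et al., 2026). We know of no analysis of FOCUS other than the original one.

## 3 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\varphi_{m,V}$ for the Gaussian density with mean $m$ and covariance $V$.

### 3.1 Model and Interventions

A parameter $\theta=(D,A,\Sigma)$ specifies the model $X=AX+e$ on $p$ nodes. The noise $e$ is centered Gaussian with covariance $\Sigma=\operatorname{diag}(\sigma_j^2)$. The graph $D$ is acyclic and contains $k\to j$ exactly when $A_{jk}\ne0$.

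Action $0$ observes $X$. Action $(j,u)$, with $u\in[U_{j,1},U_{j,2}]$, substitutes $X_j=u$ for the $j$th equation and observes the other coordinates. The observation under action $a$ has a Gaussian law $P_a^\theta$, with density $p_a^\theta$ and dimension $n_a\in\{p-1,p\}$.

**Assumption 3.1 (Bounded parameter class).** For known positive constants, $\Theta$ consists of all parameters with $|A_{jk}|\in[\beta_{\min},A_{\max}]$ on edges and $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$. Intervention values satisfy $|u|\le C_{\max}$.

We take $p\ge2$ and $\beta_{\min}\le A_{\max}$, since otherwise only the empty graph is possible. The set $\Theta$ is compact. Define

$$G=\sum_{i=0}^{p-1}(pA_{\max})^i,\quad B_\mu=G\sqrt p\,A_{\max}C_{\max},\quad v_-=\frac{\sigma_{\min}^2}{(1+pA_{\max})^2},\quad v_+=G^2\sigma_{\max}^2 .$$

Since $A$ is nilpotent with operator norm at most $pA_{\max}$, we have $\|(I-A)^{-1}\|\le G$ and $\|I-A\|\le1+pA_{\max}$. The same holds for its principal submatrices. Hence the mean $\mu$ and covariance $V$ of every $P_a^\theta$ satisfy

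$$|\mu|\le B_\mu,\qquad v_-I\preceq V\preceq v_+I. \tag{1}$$

### 3.2 Alternatives and Information Complexity

Fix $0<\epsilon\le\beta_{\min}/2$ and let $\theta^\star$ be the true parameter. The alternatives to $\theta$ are

$$\operatorname{Alt}_\epsilon(\theta)=\{\lambda\in\Theta:\|A^\lambda-A^\theta\|_{\max}\ge\epsilon\}.$$

As $\epsilon<\beta_{\min}$, this set includes every parameter with a different graph.

Let $\mathcal A$ consist of action $0$ and the $2p$ endpoint interventions. Put $K=2p+1$, and let $\Delta$ be the probability simplex on $\mathcal A$. The vector $k(\theta,\lambda)$ with entries $k_a(\theta,\lambda)=\operatorname{KL}(P_a^\theta\|P_a^\lambda)$ is continuous on $\Theta^2$, so its entries are bounded by some $B_{\rm KL}$. For $w\in\mathbb R_+^K$, define

$$F(w,\theta)=\min_{\lambda\in\operatorname{Alt}_\epsilon(\theta)}\langle w,k(\theta,\lambda)\rangle,\qquad C_\epsilon(\theta)=\max_{\alpha\in\Delta}F(\alpha,\theta).$$

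Designs on the full intervals give the same $C_\epsilon$. Indeed, under $(j,u)$ the mean is linear in $u$ and the covariance is constant, so every KL divergence is convex in $u$. Replacing $u$ by the mixture of endpoints with mean $u$ therefore loses nothing.

## 4 The FOCUS Algorithm

### 4.1 Estimation, Allocation and Tracking

In round $t$, FOCUS plays $a_t\in\mathcal A$ and observes $X_t$. It computes a maximizer $\widehat\theta_t\in\Theta$ of $\ell_t(\theta)=\sum_{s\le t}\log p_{a_s}^\theta(X_s)$. Given its allocation $\alpha_t\in\Delta$, it finds an alternative $\lambda_t$ attaining $F(\alpha_t,\widehat\theta_t)$. It then passes the gain vector $r_t=k(\widehat\theta_t,\lambda_t)$ to AdaHedge, which returns $\alpha_{t+1}$.

We use one property of AdaHedge (de Rooij et al., 2014, Corollary 9). For any gains in $[0,B_{\rm KL}]^K$, any $T$ and any $\alpha\in\Delta$,

$$\sum_{t\le T}\langle\alpha-\alpha_t,r_t\rangle\le B_{\rm KL}\Big(\sqrt{T\log K}+\tfrac43\log K+2\Big). \tag{2}$$

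Here AdaHedge is the published algorithm, with $\alpha_{t,a}\propto\exp(\eta_t\sum_{s<t}r_{s,a})$ and a self-tuned rate $\eta_t$. Xu and Zhang display a one-step multiplicative update, which differs when the rate varies. They name AdaHedge and rely on (2), so we read their algorithm in the published sense.

Let $N_t$ be the vector of action counts and let $S_t=\sum_{s\le t}\alpha_s$. The first action is arbitrary. If $\min_aN_t(a)<\sqrt t$, then $a_{t+1}$ is a least-sampled action. Otherwise it maximizes $S_t(a)/N_t(a)$. All ties are broken measurably. These rules do not involve $\delta$, and we let them run forever in the analysis.

### 4.2 Stopping Rule and KL Concentration

With $d_t=F(N_t,\widehat\theta_t)$, FOCUS returns its current estimate at time

$$\tau_\delta=\inf\Big\{t\ge1:\ \tfrac{\pi^2t^2}{6}f_t(d_t)<\delta\Big\},\qquad f_t(x)=\min\Big\{1,\big[e^q\mathcal N(\zeta_t(x))+1\big]e^{-\kappa_Bx}\Big\}.$$

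The constants are those of Xu and Zhang (2026, Appendix C.6). Put $\kappa_V=v_+/v_-$, $s_a=n_a(n_a+1)/2$ and $q=\sum_a(n_a+s_a)$. Then

$$\kappa_B=\frac1{4\kappa_V},\qquad \mathcal N(\zeta)=\prod_{a\in\mathcal A}\Big(1+\frac{8B_\mu}\zeta\Big)^{n_a}\Big(1+\frac{8\sqrt{n_a}\,v_+}\zeta\Big)^{s_a},\qquad \zeta_t(x)=\min\Big\{1,\frac q{tH_t(x)}\Big\},$$

$$H_t(x)=\frac{R^2}{4v_-^2}+\frac{2R+\sqrt p}{4v_-}+\kappa_B\frac{2B_\mu+\sqrt p}{v_-},\qquad R=2B_\mu+\sqrt{v_+}\Big(\sqrt p+\sqrt{2\kappa_Bx+4\log(t+1)}\Big).$$

They define $\kappa_B$ as the smaller of two numbers. Appendix A.1 shows that the smaller one is $1/(4\kappa_V)$.

Only two features of $H_t(x)$ matter: it grows polynomially, and it is at least $H_0:=p\kappa_V/(4v_-)$. Set $\bar\zeta_t=\min\{1,q/(tH_0)\}$ and $c_t=e^q\mathcal N(\bar\zeta_t)=O(t^q)$. Since $\mathcal N$ is decreasing,

$$f_t(x)\ge\min\{1,c_te^{-\kappa_Bx}\}. \tag{3}$$

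**Lemma 4.1 (Exponential moment).** *Let $Z_t=\langle N_t,k(\widehat\theta_t,\theta^\star)\rangle$. Under Assumption 3.1, for any adaptive choice of actions in $\mathcal A$ and every $t\ge1$,*

$$\mathbb E_{\theta^\star}\big[e^{\kappa_BZ_t}\big]\le c_t .$$

By Markov's inequality and (3), this implies $\mathbb P_{\theta^\star}(Z_t\ge x)\le f_t(x)$, which is Lemma 4.2 of Xu and Zhang.

## 5 Theoretical Guarantees

Assumption 3.1 is in force throughout. The first two theorems correspond to Theorems 5.1 and 5.2 of Xu and Zhang.

**Theorem 5.1 (Correctness).** *For every $\theta^\star\in\Theta$ and $\delta\in(0,1)$,*

$$\mathbb P_{\theta^\star}\big(\tau_\delta<\infty,\ \widehat D_{\tau_\delta}=D^\star,\ \|\widehat A_{\tau_\delta}-A^\star\|_{\max}<\epsilon\big)\ge1-\delta .$$

Call $\theta^\star$ *exceptional* if some edge has $|A^\star_{jk}|\in\{\beta_{\min}+\epsilon,\ A_{\max}-\epsilon\}$.

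**Theorem 5.2 (Expected stopping time).** *For every $\theta^\star\in\Theta$ and $\delta\in(0,1)$, the time $\tau_\delta$ has finite mean and so is almost surely finite. Moreover, $C_\epsilon(\theta^\star)>0$ and there is a finite $\Gamma=\Gamma(\theta^\star)$ such that*

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\theta^\star}[\tau_\delta]}{\log(1/\delta)}\le\frac{\Gamma}{\kappa_BC_\epsilon(\theta^\star)}.$$

*If $\theta^\star$ is not exceptional, this holds with $\Gamma=1$.*

Xu and Zhang state the bound with $\Gamma=1$ for every parameter. That statement is false.

**Proposition 5.3 (The exception cannot be dropped).** *There is a four-node instance satisfying Assumption 3.1, with an exceptional $\theta^\star$, for which*

$$\liminf_{\delta\downarrow0}\frac{\mathbb E_{\theta^\star}[\tau_\delta]}{\log(1/\delta)}>\frac1{\kappa_BC_\epsilon(\theta^\star)}.$$

The step that fails in the original proof is the assertion, in its Appendix E.3, that the best-response modulus tends to zero. At an exceptional parameter, an arbitrarily small estimation error can push the hardest alternative out of $\Theta$.

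**Remark 5.4 (Restoring the constant).** Suppose $\lambda_t$ instead minimizes $\langle\alpha_t,k(\widehat\theta_t,\cdot)\rangle$ over the union of the sets $\operatorname{Alt}_\epsilon(\theta')$ with $\theta'\in\Theta$ and $\sum_ak_a(\widehat\theta_t,\theta')\le t^{-1/4}$. Then both theorems hold, with $\Gamma=1$ for every $\theta^\star$. See Appendix C.3.

**Remark 5.5 (Comparison with the lower bound).** The change-of-measure lower bound of Xu and Zhang (2026, Theorem 3.3) is neither used nor affected here. Together with Theorem 5.2, it shows that unmodified FOCUS has the optimal order $\log(1/\delta)$ at every parameter.

## 6 Conclusion

The guarantees of FOCUS follow from an exponential moment bound, a regret bound and a compactness argument. Working with the value of the game also locates the parameters at which the original constant can fail. We have not determined the best constant at those parameters.

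---

In the appendices, all probabilities and expectations are under $\theta^\star$.

## A Proof of Lemma 4.1

### A.1 The geometric mean of two Gaussians

**Lemma A.1.** *Let $\varphi_0,\varphi_1$ be Gaussian densities whose parameters $(\mu_i,V_i)$ satisfy (1). There are $m$ and $V$, with $|m|\le\sqrt{\kappa_V}B_\mu$ and $v_-I\preceq V\preceq v_+I$, such that everywhere*

$$\varphi_{m,V}\ge e^{\kappa_B\operatorname{KL}(\varphi_1\|\varphi_0)}\sqrt{\varphi_0\varphi_1}.$$

*Proof.* Put $V^{-1}=(V_0^{-1}+V_1^{-1})/2$ and complete the square:

$$\tfrac12\sum_{i=0,1}(x-\mu_i)^{\mathsf T}V_i^{-1}(x-\mu_i)=(x-m)^{\mathsf T}V^{-1}(x-m)+c,\qquad c\ge0 .$$

Taking $x=0$ gives $|m|^2/v_+\le B_\mu^2/v_-$. The identity also shows that $\varphi_{m,V}=e^{\mathsf B}\sqrt{\varphi_0\varphi_1}$, where $\mathsf B=-\log\int\sqrt{\varphi_0\varphi_1}$.

Both $\mathsf B$ and KL are invariant under affine bijections. To compare them, we may thus take $\varphi_0$ standard and $\varphi_1=\varphi_{b,\operatorname{diag}(r_i)}$, with $r_i\in[1/\kappa_V,\kappa_V]$. Then

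$$\mathsf B=\sum_i\Big[\frac{b_i^2}{4(1+r_i)}+h(r_i)\Big],\qquad \operatorname{KL}(\varphi_1\|\varphi_0)=\sum_i\Big[\frac{b_i^2}2+g(r_i)\Big],$$

where $h(r)=\frac12\log\frac{1+r}{2\sqrt r}$ and $g(r)=\frac12(r-1-\log r)$. For $r\le\kappa_V$ we have $\frac1{2(1+r)}\ge\kappa_B$, which compares the terms in $b_i$. Also $h(1)=g(1)=0$ and $h'(r)=\frac{g'(r)}{2(1+r)}$, and $g'(r)$ has the sign of $r-1$. Integrating from $1$ gives $h\ge\kappa_Bg$. ∎

The original definition of $\kappa_B$ is the smaller of $1/(4\kappa_V)$ and the minimum of $h/g$ on $[1/\kappa_V,\kappa_V]$. The last inequality shows that it agrees with ours.

### A.2 Completion of the proof

View a collection $\psi=(m_a,V_a)_{a\in\mathcal A}$ of Gaussian parameters as a point of $\mathbb R^q$, and define

$$\Lambda(\psi)=\prod_{s\le t}\frac{\varphi_{m_{a_s},V_{a_s}}(X_s)}{p^{\theta^\star}_{a_s}(X_s)}.$$

For fixed $\psi$, each factor has conditional mean one given the past, so $\mathbb E\Lambda(\psi)=1$. Apply Lemma A.1 to $\varphi_0=p_a^{\theta^\star}$ and $\varphi_1=p_a^{\widehat\theta_t}$ for each $a$. The resulting collection $\widehat\psi$ satisfies

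$$\Lambda(\widehat\psi)\ge\exp\Big\{\kappa_BZ_t+\tfrac12\big(\ell_t(\widehat\theta_t)-\ell_t(\theta^\star)\big)\Big\}\ge e^{\kappa_BZ_t}. \tag{4}$$

We now average over perturbations of $\widehat\psi$. Let $z=\bar\zeta_t/8$ and

$$\mathcal B(b,v)=\{\psi:\ |m_a|\le\sqrt{\kappa_V}\,b,\ \ 0\prec V_a\preceq vI\ \text{ for all }a\}.$$

Put $\mathcal B_0=\mathcal B(z,z)$ and $\mathcal B_1=\mathcal B(B_\mu+z,v_++z)$. Then $\widehat\psi+\mathcal B_0\subseteq\mathcal B_1$, and by scaling

$$\frac{\operatorname{vol}\mathcal B_1}{\operatorname{vol}\mathcal B_0}=\prod_a\Big(1+\frac{B_\mu}z\Big)^{n_a}\Big(1+\frac{v_+}z\Big)^{s_a}\le\mathcal N(\bar\zeta_t). \tag{5}$$

Suppose $V\succeq v_-I$, $0\prec E\preceq zI$ and $|u|\le\sqrt{\kappa_V}z$. Since $V\preceq V+E\preceq(1+z/v_-)V$, for every $x$ we have

$$\log\varphi_{m+u,V+E}(x)\ge\log\varphi_{m,V}(x)+u^{\mathsf T}V^{-1}(x-m)-\frac{pz+\kappa_Vz^2}{2v_-}.$$

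The last fraction is at most $4H_0z\le q/t$. The term linear in $u$ averages to zero over $\mathcal B_0$, however large $x$ is. Sum over the $t$ observations, average over $\mathcal B_0$, and apply Jensen's inequality:

$$e^{-q}\Lambda(\widehat\psi)\le\exp\Big\{\frac1{\operatorname{vol}\mathcal B_0}\int_{\mathcal B_0}\log\Lambda(\widehat\psi+\psi)\,d\psi\Big\}\le\frac1{\operatorname{vol}\mathcal B_0}\int_{\mathcal B_1}\Lambda(\psi)\,d\psi .$$

The set $\mathcal B_1$ is deterministic, so the expectation of the right side is the ratio in (5). With (4), this gives $\mathbb Ee^{\kappa_BZ_t}\le e^q\mathcal N(\bar\zeta_t)=c_t$. ∎

## B Proof of Theorem 5.1

Suppose FOCUS stops at time $t$ with a wrong answer. Then $\theta^\star\in\operatorname{Alt}_\epsilon(\widehat\theta_t)$, so $d_t\le Z_t$. The stopping rule forces $f_t(d_t)<1$, so (3) gives

$$c_te^{-\kappa_BZ_t}\le c_te^{-\kappa_Bd_t}\le f_t(d_t)<\frac{6\delta}{\pi^2t^2}.$$

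By Lemma 4.1 and Markov's inequality, this has probability at most $6\delta/(\pi^2t^2)$. These bounds sum to $\delta$. Termination is part of Theorem 5.2, whose proof does not use Theorem 5.1. ∎

## C Proof of Theorem 5.2

Write $\Phi(w)=F(w,\theta^\star)$ and $C=C_\epsilon(\theta^\star)$, and choose $\alpha^\star\in\Delta$ with $\Phi(\alpha^\star)=C$. As a minimum of linear functions, $\Phi$ is positively homogeneous, superadditive and $B_{\rm KL}$-Lipschitz in $\ell_1$.

### C.1 Tracking and identifiability

**Lemma C.1.** *We have $\|N_T-S_T\|_1\le2K(\sqrt T+1)$. Also $\min_aN_T(a)\ge\sqrt T/2$ once $T$ exceeds a constant depending only on $K$.*

*Proof.* The vectors $N_t$ and $S_t$ both sum to $t$. So if $a_{t+1}=a$, then $N_t(a)<\sqrt t$ or $N_t(a)\le S_t(a)$. Applying this at the last selection of $a$ gives $N_T(a)\le S_T(a)+\sqrt T+1$. The first claim follows because the totals agree.

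If $\min_aN_T(a)<\sqrt T/2$, then every round $t+1$ with $T/4\le t<T$ selects an action whose count is below $\sqrt T/2$. There are at most $K(\sqrt T/2+1)$ such selections, a contradiction for large $T$. ∎

**Lemma C.2.** *If $P_a^\theta=P_a^\lambda$ for all $a\in\mathcal A$, then $\theta=\lambda$.*

*Proof.* The densities factorize over nodes. On $\{x_j=u\}$, the ratio $p_0^\theta/p_{(j,u)}^\theta$ is therefore the factor of node $j$, namely $\varphi_{(Ax)_j,\sigma_j^2}(u)$. It depends on $x_k$ exactly when $k\to j$, so the graphs agree. Regressing each node on its parents under action $0$ then recovers $A$ and $\Sigma$. ∎

By compactness, it follows that $\Phi$ is positive at the uniform allocation, so $C>0$. It also follows that the nested compact sets

$$\Theta_t=\Big\{\theta\in\Theta:\ \sum_ak_a(\theta,\theta^\star)\le t^{-1/4}\Big\}$$

shrink to $\theta^\star$.

### C.2 The value of the game near the true parameter

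**Lemma C.3.** *There are a constant $\Gamma\ge1$ and a deterministic sequence $\xi_t\to0$ such that*

$$\Phi(\alpha)-\xi_t\le F(\alpha,\theta)\le\Gamma\,\Phi(\alpha)+\xi_t\qquad\text{for all }\alpha\in\Delta,\ \theta\in\Theta_t .$$

*If $\theta^\star$ is not exceptional, one can take $\Gamma=1$.*

*Proof.* By compactness of $\Delta$ and continuity of $\Phi$, it suffices to take $(\alpha^n,\theta^n)\to(\alpha,\theta^\star)$ with $F(\alpha^n,\theta^n)\to L$ and show that $\Phi(\alpha)\le L\le\Gamma\Phi(\alpha)$.

Any limit point of the minimizers lies in $\operatorname{Alt}_\epsilon(\theta^\star)$, so $L\ge\Phi(\alpha)$.

Call $\lambda'\in\Theta$ *strict* if $\|A^{\lambda'}-A^\star\|_{\max}>\epsilon$. A strict $\lambda'$ eventually lies in $\operatorname{Alt}_\epsilon(\theta^n)$, so $L\le\langle\alpha,k(\theta^\star,\lambda')\rangle$. Let $\lambda$ attain $\Phi(\alpha)$. If it is strict, we are done. Otherwise it has the graph and signs of $\theta^\star$, and $|A^\lambda_{jk}-A^\star_{jk}|=\epsilon$ on some edge $k\to j$.

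If $\theta^\star$ is not exceptional, $A^\lambda_{jk}$ can be moved slightly further from $A^\star_{jk}$ within its range. Thus $\lambda$ is a limit of strict alternatives, and $L\le\Phi(\alpha)$.

If $\theta^\star$ is exceptional, let $\lambda'$ be $\theta^\star$ with the edge $k\to j$ deleted. This alternative is strict. When $a$ intervenes on $j$ or sets $X_k=0$, we have $k_a(\theta^\star,\lambda')=0$. Under any other action, the conditional mean of $X_j$ given its parents determines $A_{jk}$, so $k_a(\theta^\star,\lambda)>0$. By compactness, these divergences are at least some $c\in(0,B_{\rm KL}]$, uniformly over all such $\lambda$, edges and actions. Hence $k(\theta^\star,\lambda')\le\Gamma k(\theta^\star,\lambda)$ entrywise with $\Gamma=B_{\rm KL}/c$, and $L\le\Gamma\Phi(\alpha)$. ∎

### C.3 Completion of the proof

Let $\mathcal E_T$ be the event that $\widehat\theta_t\in\Theta_t$ for all $t\ge\sqrt T$. For large $t$, Lemma C.1 shows that $\widehat\theta_t\notin\Theta_t$ forces $Z_t\ge t^{1/4}/2$. By Lemma 4.1, this has probability at most $c_te^{-\kappa_Bt^{1/4}/2}$. Therefore

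$$\sum_{T\ge1}\mathbb P(\mathcal E_T^c)\le\sum_{t\ge1}t^2\,\mathbb P(\widehat\theta_t\notin\Theta_t)<\infty. \tag{6}$$

When $\widehat\theta_t\in\Theta_t$, the choice of $\lambda_t$ and Lemma C.3 give

$$\langle\alpha^\star,r_t\rangle\ge F(\alpha^\star,\widehat\theta_t)\ge C-\xi_t,\qquad \langle\alpha_t,r_t\rangle=F(\alpha_t,\widehat\theta_t)\le\Gamma\Phi(\alpha_t)+\xi_t. \tag{7}$$

The first $\sqrt T$ rounds contribute $O(\sqrt T)$ to each sum below. So on $\mathcal E_T$, with deterministic error terms,

$$\begin{aligned}
TC&\le\textstyle\sum_{t\le T}\langle\alpha^\star,r_t\rangle+o(T)&&\text{by (7)}\\
&\le\textstyle\sum_{t\le T}\langle\alpha_t,r_t\rangle+o(T)&&\text{by (2)}\\
&\le\Gamma\,\Phi(S_T)+o(T)&&\text{by (7) and superadditivity}\\
&\le\Gamma\,\Phi(N_T)+o(T)&&\text{by Lemma C.1}\\
&\le\Gamma\,d_T+o(T)&&\text{by Lemma C.3 at }\alpha=N_T/T.
\end{aligned}$$

Since $d_T\le B_{\rm KL}T$, the factor $\mathcal N(\zeta_T(d_T))$ is at most polynomial in $T$. Fix $0<c<\kappa_BC/\Gamma$. There is then a deterministic $T_c$, independent of $\delta$, such that $\frac{\pi^2T^2}6f_T(d_T)\le e^{-cT}$ on $\mathcal E_T$ for all $T\ge T_c$. Hence $\mathcal E_T\subseteq\{\tau_\delta\le T\}$ whenever $T>T_c+\log(1/\delta)/c$, and

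$$\mathbb E[\tau_\delta]=\sum_{T\ge0}\mathbb P(\tau_\delta>T)\le\frac{\log(1/\delta)}c+T_c+1+\sum_{T\ge1}\mathbb P(\mathcal E_T^c).$$

This is finite by (6). Divide by $\log(1/\delta)$, let $\delta\downarrow0$, and then let $c\uparrow\kappa_BC/\Gamma$. ∎

*Proof of Remark 5.4.* The choice of $\lambda_t$ entered only through the bounds on $\langle\alpha^\star,r_t\rangle$ and $\langle\alpha_t,r_t\rangle$ in (7). Suppose $\widehat\theta_t\in\Theta_t$. The enlarged set is compact and contains $\operatorname{Alt}_\epsilon(\theta^\star)$, so $\langle\alpha_t,r_t\rangle\le\Phi(\alpha_t)+o(1)$. By Lemma C.2 and compactness, the admissible $\theta'$ tend to $\theta^\star$ uniformly. The distance from $\lambda_t$ to $\operatorname{Alt}_\epsilon(\theta^\star)$ therefore tends to zero uniformly, and $\langle\alpha^\star,r_t\rangle\ge C-o(1)$. Both errors are deterministic, so the argument above applies with $\Gamma=1$. ∎

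## D Proof of Proposition 5.3

In the example, one alternative is available only while an estimated weight is at or below its true value. While it is unavailable, the learner favors an action that is slightly better against the remaining alternatives and much worse against this one. With a small parameter $\gamma$, this saves at most a fraction $\gamma$ of the time, but it loses a constant fraction with probability of order $\sqrt\gamma$.

### D.1 The instance

Choose $\gamma>0$ small, and then $\epsilon$ small in terms of $\gamma$. Take $p=4$, $\sigma_{\min}=\sigma_{\max}=1$, $\beta_{\min}=1-3\epsilon/4$ and $A_{\max}=1+3\epsilon/4$. The intervals are $[-u_j,u_j]$ with $(u_1^2,\dots,u_4^2)=(1,\,2+2\gamma,\,2,\,1)$. The true graph is $1\to2\to4\leftarrow3$, with

$$A^\star_{21}=1,\qquad A^\star_{42}=1-\epsilon/2,\qquad A^\star_{43}=1-\epsilon/4=A_{\max}-\epsilon .$$

Define $x_a=\frac12\mathbb E_a[X_2^2]$ and $y_a=\frac12\mathbb E_a[X_3^2]$, except that both are zero when $a$ intervenes on node 4. In this appendix, subscripts on $X$ denote nodes.

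| Intervened node | none or 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_a$ | $1$ | $1+\gamma$ | $1$ | $0$ |
| $y_a$ | $1/2$ | $1/2$ | $1$ | $0$ |

Call $\theta$ near $\theta^\star$ *low* if $A^\theta_{43}\le A^\star_{43}$, and *high* otherwise. Consider alternatives with the graph and signs of $\theta$. Within the allowed range, $A_{21}$ cannot move by $\epsilon$, whereas $A_{42}$ can. The weight $A_{43}$ can move by $\epsilon$ exactly when $\theta$ is low.

Under every action, $X_2$ and $X_3$ are independent and one of them is centered. Changing $(A_{42},A_{43})$ by $(b,b')$ therefore adds $b^2x_a+b'^2y_a+o(1)$ to $k_a$, where $o(1)$ refers to $\theta\to\theta^\star$. Thus, uniformly in $\alpha\in\Delta$,

$$\epsilon^{-2}F(\alpha,\theta)\le o(1)+\begin{cases}\langle\alpha,x\rangle,&\theta\text{ high},\\ \min\{\langle\alpha,x\rangle,\langle\alpha,y\rangle\},&\theta\text{ low}.\end{cases} \tag{8}$$

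Equality holds in (8) when every $\alpha_a\ge\gamma^2/9$. To see this, note that the finitely many models with weights in $\{0,\pm1\}$ are distinguishable, by the proof of Lemma C.2. By continuity, alternatives with a different graph or sign have $\sum_ak_a\ge c_0>0$, with $c_0$ independent of small $\epsilon$. They cannot attain the minimum once $2\epsilon^2<c_0\gamma^2/9$.

For $j=2,3$, let $\alpha^{(j)}$ put mass $1-\gamma^2$ on one intervention at node $j$ and spread the remainder evenly over all nine actions. Evaluating $F(\alpha^{(3)},\theta^\star)$ gives

$$C_\epsilon(\theta^\star)\ge(1-\gamma^2)\epsilon^2. \tag{9}$$

By (6), $\widehat\theta_t\to\theta^\star$ almost surely. Hence (2), (8) and Lemma C.1 give, almost surely and for every $\alpha\in\Delta$,

$$\sum_{s\le t}F(\alpha,\widehat\theta_s)\le\sum_{s\le t}F(\alpha_s,\widehat\theta_s)+o(t)\le\epsilon^2\langle N_t,x\rangle+o(t).$$

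Let $M_t$ count the rounds up to $t$ in which the estimate is high. Taking $\alpha=\alpha^{(3)}$ and then $\alpha=\alpha^{(2)}$ yields

$$\langle N_t,x\rangle\ge(1-\gamma^2)t-o(t),\qquad \langle N_t,x\rangle\ge(1-\gamma^2)(1+\gamma)M_t-o(t). \tag{10}$$

### D.2 The sign of the estimation error

Let $\sum'$ denote a sum over the rounds up to $t$ that do not intervene on node 4, and put $Q_t=\sum'X_3^2$. The martingale strong law gives $Q_t=2\langle N_t,y\rangle+o(t)$. Since $x_a/(1+\gamma)\le2y_a\le2$, the first bound in (10) shows that, almost surely, $t/2\le Q_t\le3t$ for all large $t$.

In these rounds, generate the noise $e_4$ as $(W(Q_t)-W(Q_{t-1}))/X_3$, where $W$ is a Brownian motion independent of the other noises. By the strong Markov property, this gives the correct law. The true weights are interior to their range, so for large $t$ the MLE satisfies the normal equation

$$Q_t(\widehat A_{t,43}-A^\star_{43})=W(Q_t)-(\widehat A_{t,42}-A^\star_{42})\,{\textstyle\sum'}X_2X_3. \tag{11}$$

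Set $T=\log(1/\delta)/(\kappa_B\epsilon^2)$. The sum $\sum'X_2X_3$ is a martingale whose increments have bounded variance. By Doob's inequality and consistency, the last term in (11) is $o_{\mathbb P}(\sqrt T)$ uniformly over $\gamma T/48\le t\le2T$. Consider the event

$$E=\{W>0\text{ on }[\gamma T/96,\,T/4],\quad W<0\text{ on }[T/3,\,6T]\}.$$

By scaling, the minimum of $|W|/\sqrt T$ over these intervals has a conditional law given $E$ that does not depend on $T$, and this minimum is positive. So on $E$, outside an event of probability $o(1)$,

$$\widehat\theta_t\text{ is high for }t\in[\gamma T/48,\,T/12]\text{ and low for }t\in[2T/3,\,2T]. \tag{12}$$

We claim that $\mathbb P(E)\ge c_1\sqrt\gamma$ for an absolute constant $c_1>0$. Scale to $T=1$. The probability that $W(\gamma/96)\in[\sqrt\gamma,2\sqrt\gamma]$ is a positive constant. Starting from such a value $w$, the reflection principle gives probability

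$$\int_0^1\big[\varphi_{w,s}(v)-\varphi_{-w,s}(v)\big]\,dv,\qquad s=\tfrac14-\tfrac\gamma{96},$$

of staying positive until time $1/4$ and ending in $(0,1]$. This is at least a constant times $w$. From any point of $(0,1]$ at time $1/4$, the probability of being negative throughout $[1/3,6]$ is at least a positive constant. The Markov property proves the claim.

### D.3 Completion of the proof

Since $f_t(d)\ge e^{-\kappa_Bd}$, stopping requires $d_t>\epsilon^2T$. By (8), $d_t\le\epsilon^2(1+\gamma)t+o(t)$ almost surely. Thus $\tau_\delta>(1-\gamma)T\ge2T/3$ with probability tending to one.

Now work on $E$, discarding events of probability $o(1)$. Let $n$ count the interventions on node 2 up to time $t=\lfloor T/12\rfloor$. Then $\langle N_t,x\rangle\le T/12+\gamma n$, so (10) and (12) give

$$\frac T{12}+\gamma n\ge(1-\gamma^2)(1+\gamma)\Big(1-\frac\gamma4\Big)\frac T{12}-o(T)=\Big(1+\frac{3\gamma}4-O(\gamma^2)\Big)\frac T{12}-o(T).$$

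For small $\gamma$ and large $T$, it follows that $n\ge T/24$. For $2T/3\le t\le51T/50$, the estimate is low, so (8) gives

$$\epsilon^{-2}d_t\le\langle N_t,y\rangle+o(T)\le t-\frac n2+o(T)\le t-\frac T{48}+o(T)<T .$$

Hence $\tau_\delta>51T/50$ on this event. Combining the two bounds on $\tau_\delta$, for sufficiently small $\gamma$,

$$\liminf_{\delta\downarrow0}\frac{\mathbb E[\tau_\delta]}T\ge1-\gamma+\frac{c_1\sqrt\gamma}{50}>\frac1{1-\gamma^2}\ge\frac{\epsilon^2}{C_\epsilon(\theta^\star)},$$

where the last step is (9). Substituting $T=\log(1/\delta)/(\kappa_B\epsilon^2)$ proves the proposition. ∎
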